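\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hd}{\widehat{d}}

\title{A Short Regret Analysis for Categorized Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a categorized bandit, the arms are split into known categories, one of which dominates the others. Jedor, Lou\"edec and Perchet designed the algorithm \textsc{CatSE} for this problem. We give a short proof of their most general guarantee, the regret bound under first-order dominance, with the same algorithm, constants and confidence level. The proof uses the fact that sorting the empirical means cannot increase their Euclidean error, followed by Markov's inequality. It also accounts for the exploration of the optimal category, which the original proof leaves out.
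\end{abstract}

\section{Introduction}

A multi-armed bandit algorithm repeatedly chooses an arm and observes a noisy reward. Its regret is the loss caused by not always choosing the best arm. Without further structure every arm must be explored, which is expensive when the arms are the products of a large online catalogue.

Catalogues, however, come divided into categories. Jedor, Lou\"edec and Perchet~\cite{JLP} proposed to exploit this by assuming that an unknown category dominates all the others. Their algorithm \textsc{CatSE} discards dominated categories and then runs \textsc{UCB} in the remaining one. They study three notions of dominance: group-sparse, strong and first-order. The last is implied by each of the other two, and we regard the corresponding regret bound \cite[Theorem~4.3]{JLP} as their main theorem.

\paragraph{Our results} We prove this bound in full (Theorem~\ref{th:main}). The difficulty is that the algorithm compares vectors of empirical means \emph{after sorting them}, and sorted coordinates are biased and dependent. The original proof \cite[Appendix~C.3]{JLP} works directly with the sorted vector. It combines McDiarmid's inequality, a second-moment bound for maxima of sub-Gaussian variables, a comparison of expected order statistics and Stirling's formula. We need none of these four steps. The rearrangement inequality removes the sorting before any probability is computed. What remains is a sum of independent squares, to which Markov's inequality applies.

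The resulting estimate is also sharper, and this matters. While a suboptimal category is under examination, \textsc{CatSE} pulls every arm of the optimal category too. The original proof does not count those pulls, nor the probability that \textsc{UCB} fails. Our proof includes both within the original constants.

We also show by examples that two other statements of~\cite{JLP}, the strong-dominance upper bound and the first-order lower bound, do not hold as printed. We do not revisit the remaining results, which concern the more restrictive models.

\paragraph{Related works} The closest work is~\cite{JLP}, and we know of no other proof of its theorem. We keep its outline, in which a clean event limits how long a dominated category can survive. This outline comes from successive elimination~\cite{EMM}, and the count of \textsc{UCB} pulls is that of Auer et al.~\cite{ACF}. Carlsson et al.~\cite{CDJ} analyze a different algorithm, based on Thompson sampling, under strong dominance.

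Our two tools are classical. That sorting improves any estimate of a monotone target follows from the rearrangement inequality~\cite{HLP}, and was developed in statistics by Chernozhukov et al.~\cite{CFG}. Bounding the exponential moment of a square through an auxiliary Gaussian variable is a standard device, used for instance by Hsu et al.~\cite{HKZ}. Our contribution is to show that these tools suffice for \textsc{CatSE}.

\section{Model}

There are $M$ categories with $K$ arms each. Arm $(m,k)$ has mean $\mu^m_k$, and its $r$-th pull returns $X^m_k(r)$. All these rewards are independent. We write $\hmu^m_k(p)$ for the average of $X^m_k(1),\dots,X^m_k(p)$, which is defined whether or not the algorithm makes these pulls. The vectors $\mu^m$ and $\hmu^m(p)$ collect the $K$ coordinates of category $m$.

For the analysis, the arms are labelled so that $\mu^m_1\ge\dots\ge\mu^m_K$. We denote by $\|\cdot\|$ the Euclidean norm, by $v^\downarrow$ the vector $v$ sorted in nonincreasing order, and by $\mathcal S$ the set of probability vectors in $\mathbb R^K$.

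\paragraph{Relation of dominance} For categories of equal size, stochastic dominance between the uniform distributions on their means takes the following form.

\begin{definition}
Category $m$ \emph{first-order dominates} category $n$ if $\mu^m_k\ge\mu^n_k$ for every $k$.
\end{definition}

We assume that category $1$ dominates every category $m\ge2$, with $\mu^m\ne\mu^1$. The gaps $\Delta_{m,k}=\mu^1_1-\mu^m_k$ then satisfy
\begin{equation}\label{eq:gaps}
0\le\Delta_{1,k}\le\Delta_{m,k}.
\end{equation}
If arm $(m,k)$ is pulled $N^m_k$ times during the first $T$ steps, the regret is $R_T=\sum_{m,k}\Delta_{m,k}N^m_k$.

\paragraph{Noise} A random variable $Z$ has \emph{variance proxy} $\sigma^2$ if $\E e^{sZ}\le e^{s^2\sigma^2/2}$ for all real $s$. Proxies add over independent summands, and the Chernoff bound gives
\begin{equation}\label{eq:chernoff}
\Prob(|Z|>u)\le 2e^{-u^2/(2\sigma^2)}\qquad(u>0).
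\end{equation}
By Hoeffding's lemma~\cite{Hoe}, if $X\in[0,1]$ then $X-\E X$ has variance proxy $1/4$.

\section{Algorithm and upper bound}

Fix $\delta\in(0,1)$ and set
\[
L=\log\frac1\delta,\qquad A=KL,\qquad B=1+(K+1)\log K,\qquad
\gamma(p)=\frac{\sqrt A+\sqrt B}{\sqrt{2p}}.
\]
The algorithm \textsc{CatSE}$(\delta)$ of~\cite{JLP} starts with all categories active and proceeds in rounds. In each round it pulls every arm of every active category once. After round $p$, an active category $n$ is eliminated if some other active category $m$ satisfies
\begin{equation}\label{eq:test}
D_{m,n}(p):=\max_{x\in\mathcal S}\frac{\langle x,\hmu^m(p)^\downarrow-\hmu^n(p)^\downarrow\rangle}{\|x\|}>2\gamma(p).
\end{equation}
When a round leaves a single active category, the algorithm switches to \textsc{UCB}$(\delta)$ in that category. At each step it then pulls an arm maximizing $\hmu^m_k(n_k)+\sqrt{2L/n_k}$, where $n_k$ counts all earlier pulls of the arm. If no category is left, it pulls all arms. It stops after $T$ pulls, possibly in the middle of a round.\footnote{We follow the elimination rule in Equation~(2) of~\cite{JLP}, with eliminations being final. The display of the active set after that equation has the two indices of $D$ interchanged. The \textsc{UCB} radius is the one used in \cite[Appendix~C.1]{JLP}.}

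\begin{theorem}[{\cite[Theorem~4.3]{JLP}}]\label{th:main}
Assume first-order dominance. Suppose that the rewards lie in $[0,1]$, or more generally that the centered rewards have variance proxy $1/4$. Then, with probability at least $1-\delta MT$, the regret of \textsc{CatSE}$(\delta)$ satisfies
\[
R_T\le\sum_{k=2}^K\frac{8\log\frac1\delta}{\Delta_{1,k}}+\sum_{m,k}\Delta_{m,k}
+16\Big(K\log\frac1\delta+K\log K+\log K+1\Big)\sum_{m=2}^M\frac{\sum_{k=1}^K\Delta_{m,k}}{\|\mu^1-\mu^m\|^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. It allows ties among the means, and arms with $\Delta_{1,k}=0$ may be dropped from the first sum. That sum pays for \textsc{UCB}, and the second pays for the first round. Half of the last term pays for the suboptimal categories. The other half pays for the pulls of category $1$ made while they are active.

\section{Two neighbouring bounds}

The examples of this section are not needed for Theorem~\ref{th:main}. They are verified in Appendix~\ref{app:examples}.

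\paragraph{Strong dominance} Here every mean of category $1$ is at least every mean of the other categories, and the noise has variance proxy $1$. In this version of \textsc{CatSE}, category $m$ eliminates category $n$ after round $q$ if, for some $x,y\in\mathcal S$,
\begin{equation}\label{eq:strongtest}
\langle x,\hmu^m(q)\rangle-\langle y,\hmu^n(q)\rangle>(\|x\|+\|y\|)\sqrt{2(K\log2+L)/q}.
\end{equation}
Theorem~4.2 of~\cite{JLP} asserts that, with probability at least $1-\delta MT$, the regret is at most
\begin{equation}\label{eq:strongbound}
\sum_{k=2}^K\frac{8L}{\Delta_{1,k}}+\sum_{m,k}\Delta_{m,k}
+8(K\log2+L)\sum_{m=2}^M\min_{x,y\in\mathcal S}\Big(\frac{\|x\|+\|y\|}{\langle x,\mu^1\rangle-\langle y,\mu^m\rangle}\Big)^2\sum_{k=1}^K\Delta_{m,k}.
\end{equation}
Its proof also omits the exploration of category $1$, and this time the constants cannot absorb it.

\begin{proposition}\label{pr:strong}
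For $M=2$, $K=9$ and standard Gaussian noise, there are means satisfying strong dominance, and values of $\delta$ and $T$, for which $R_T$ exceeds~\eqref{eq:strongbound} with probability greater than $\delta MT$.
\end{proposition}

\paragraph{First-order lower bound} The asymptotic lower bound of~\cite{JLP} is $c_\mu\log T$, where
\[
c_\mu=\min\Big\{\sum_{m,k}w^m_k\Delta_{m,k}\ :\ w\ge0,\ \sum_{m,k}w^m_k(\lambda^m_k-\mu^m_k)^2\ge2\ \text{ for all }\lambda\in\Lambda(\mu)\Big\}.
\]
Here $\Lambda(\mu)$ consists of the mean vectors $\lambda$, not necessarily sorted, that have a first-order dominating category and satisfy $\mu^1_1=\lambda^1_1<\max_{m,k}\lambda^m_k$. For $M=K=2$ and $\mu^1_1>\mu^2_1>\mu^1_2>\mu^2_2$, Theorem~3.3 of~\cite{JLP} asserts that $c_\mu$ equals
\begin{equation}\label{eq:lower}
\frac2{\Delta_{1,2}}+\frac2{\Delta_{2,2}}+\frac2{\Delta_{2,1}}\Big(1-\frac{(\Delta_{2,2}-\Delta_{1,2})^2}{\Delta_{1,2}^2+\Delta_{2,2}^2}\Big).
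\end{equation}

\begin{proposition}\label{pr:lower}
For $\mu^1=(0,-1)$ and $\mu^2=(-0.1,-2)$, expression~\eqref{eq:lower} equals $19$, whereas $c_\mu\le12$.
\end{proposition}

\section{Conclusion}

The first-order guarantee for \textsc{CatSE} needs no information on the distribution of order statistics. Sorting enters only through a deterministic inequality, so the same approach applies to any test that compares sorted empirical means in Euclidean norm. We leave open the sharp constants under strong dominance.

\begin{thebibliography}{9}

\bibitem{ACF} P.~Auer, N.~Cesa-Bianchi and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47:235--256, 2002.

\bibitem{CDJ} E.~Carlsson, D.~Dubhashi and F.~D.~Johansson. Thompson sampling for bandits with clustered arms. In \emph{IJCAI}, 2021. arXiv:2109.01656.

\bibitem{CFG} V.~Chernozhukov, I.~Fern\'andez-Val and A.~Galichon. Improving point and interval estimators of monotone functions by rearrangement. \emph{Biometrika}, 96:559--575, 2009. arXiv:0806.4730.

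\bibitem{EMM} E.~Even-Dar, S.~Mannor and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{Journal of Machine Learning Research}, 7:1079--1105, 2006.

\bibitem{HLP} G.~H.~Hardy, J.~E.~Littlewood and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, second edition, 1952.

\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{HKZ} D.~Hsu, S.~M.~Kakade and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electronic Communications in Probability}, 17(52), 2012. arXiv:1110.2842.

\bibitem{JLP} M.~Jedor, J.~Lou\"edec and V.~Perchet. Categorized bandits. In \emph{Advances in Neural Information Processing Systems 32}, 2019. arXiv:2005.01656.

\end{thebibliography}

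\appendix

\section{Regret upper bound of \textsc{CatSE}}\label{app:main}

For $m\ge2$, let $d^m=\mu^1-\mu^m$ and $\hd^m(p)=\hmu^1(p)^\downarrow-\hmu^m(p)^\downarrow$. By dominance, the coordinates of $d^m$ are nonnegative.

\begin{lemma}\label{lem:conc}
If $\delta\le1/4$, then $\Prob\big(\|\hd^m(p)-d^m\|>\sqrt{A/p}\,\big)\le2K\delta$ for all $m\ge2$ and $p\ge1$.
\end{lemma}

\begin{proof}
For $K=1$ this is~\eqref{eq:chernoff} with $\sigma^2=1/(2p)$. Let $K\ge2$. The rearrangement inequality \cite[Theorem~368]{HLP} states that $\langle v^\downarrow,u\rangle\ge\langle v,u\rangle$ whenever $u$ is nonincreasing. Expanding squares gives $\|v^\downarrow-u\|\le\|v-u\|$. By the triangle inequality,
\[
\|\hd^m(p)-d^m\|^2\le2S,\qquad\text{where } S=\|\hmu^1(p)-\mu^1\|^2+\|\hmu^m(p)-\mu^m\|^2.
\]
Now $S$ is a sum of $2K$ independent terms $Z^2$, where each $Z$ has variance proxy $1/(4p)$. If $G$ is a standard Gaussian variable independent of $Z$, then
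\[
\E e^{pZ^2}=\E e^{\sqrt{2p}\,GZ}\le\E e^{G^2/4}=\sqrt2.
\]
Markov's inequality gives $\Prob(pS>A/2)\le2^Ke^{-A/2}=(4\delta)^{K/2}\le4\delta\le2K\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $T\le MK$, no arm is pulled twice and $R_T\le\sum_{m,k}\Delta_{m,k}$. If $\delta MT\ge1$, the claim is vacuous. We may therefore assume $\delta<1/(M(MK+1))$. This gives $2K\delta^3\le1$, and also $\delta\le1/4$ when $M\ge2$.

\medskip\noindent\emph{Clean event.} Consider the inequalities
\begin{align}
\|\hd^m(p)-d^m\|&\le\sqrt{A/p} &&\text{for all } m\ge2,\ 1\le p\le T/(2K),\label{eq:clean1}\\
|\hmu^1_k(n)-\mu^1_k|&\le\sqrt{2L/n} &&\text{for all } k\le K,\ 1\le n\le T.\label{eq:clean2}
\end{align}
By Lemma~\ref{lem:conc}, inequality~\eqref{eq:chernoff} and a union bound, the probability that any of them fails is at most $(M-1)T\delta+2KT\delta^4\le\delta MT$. Assume from now on that they all hold. A round with two or more active categories uses at least $2K$ pulls, so~\eqref{eq:clean1} covers every round in which a test is made.

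\medskip\noindent\emph{Elimination.} Category $1$ is never eliminated. Indeed, $\langle x,d^m\rangle\ge0$ for $x\in\mathcal S$, so
\[
D_{m,1}(p)\le\max_{x\in\mathcal S}\frac{\langle x,d^m-\hd^m(p)\rangle}{\|x\|}\le\sqrt{A/p}\le2\gamma(p).
\]
Suppose that category $m\ge2$ survives the test after round $p$. Taking $x$ proportional to $d^m$ in~\eqref{eq:test} gives
\[
\|d^m\|-\sqrt{A/p}\le D_{1,m}(p)\le2\gamma(p).
\]
Rearranging and using the Cauchy--Schwarz inequality,
\[
p\|d^m\|^2\le\big((1+\sqrt2)\sqrt A+\sqrt2\sqrt B\big)^2\le(5+2\sqrt2)(A+B)\le8(A+B).
\]
Thus $p\le Q_m:=8(A+B)/\|d^m\|^2$. An arm of category $m$ receives a $(p+1)$-th pull only if the category survives round $p$. Hence $N^m_k\le1+Q_m$.

\medskip\noindent\emph{Optimal category.} Let $\Delta_{1,k}>0$, and suppose that arm $(1,k)$ is pulled after $n\ge1$ earlier pulls. If this pull is part of a round, then some category $m\ge2$ survived round $n$, so $n\le Q_m$. Otherwise the arm is chosen by \textsc{UCB}. Its index is then at least that of arm $(1,1)$, and~\eqref{eq:clean2}, applied to both arms, gives
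\[
\mu^1_1\le\hmu^1_k(n)+\sqrt{2L/n}\le\mu^1_k+2\sqrt{2L/n}.
\]
In this case $n\le8L/\Delta_{1,k}^2$. Altogether, $N^1_k\le1+8L/\Delta_{1,k}^2+\sum_{m\ge2}Q_m$.

\medskip\noindent\emph{Regret.} Multiplying the counts by the gaps and summing,
\[
R_T\le\sum_{k:\,\Delta_{1,k}>0}\frac{8L}{\Delta_{1,k}}+\sum_{m,k}\Delta_{m,k}+\sum_{m=2}^MQ_m\sum_{k=1}^K(\Delta_{1,k}+\Delta_{m,k}).
\]
By~\eqref{eq:gaps}, $\Delta_{1,k}+\Delta_{m,k}\le2\Delta_{m,k}$. Since $A+B=K\log\frac1\delta+K\log K+\log K+1$, this is the stated bound.
\end{proof}

\section{Verification of the examples}\label{app:examples}

\subsection{Strong dominance}

\begin{proof}[Proof of Proposition~\ref{pr:strong}]
Let $L\to\infty$, and put $\eta=1/L$, $p=\lfloor11.3L\rfloor$ and $T=18p$. Take
\[
\mu^1=(1,\eta,\dots,\eta,0),\qquad\mu^2=(0,-\eta,\dots,-\eta,-2\eta).
\]
The perturbation $\eta$ makes the best and worst arms of each category unique, as~\cite{JLP} requires. Choosing $x=(1,0,\dots,0)$ and $y$ uniform shows that~\eqref{eq:strongbound} is at most $64L+128L+O(1)=192L+O(1)$. If no category is eliminated, then $R_T=17p+O(1)=192.1L+O(1)$. It suffices to show that this happens with probability greater than $2T\delta$.

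Let $\lambda^1=(0.6,0,\dots,0)$ and $\lambda^2=(0.04,\dots,0.04)$. Let $\mathcal E$ be the event that $\|\hmu^m(q)-\lambda^m\|\le L^{1/4}/\sqrt q$ for both categories and all $q\le p$. Since $\sqrt{2/11.3}>0.42$, for large $L$ an elimination~\eqref{eq:strongtest} on $\mathcal E$ would imply
\[
\langle x,\lambda^m\rangle-\langle y,\lambda^n\rangle>0.42(\|x\|+\|y\|)\ge0.42x_1+0.14.
\]
This is impossible: the left side is $0.6x_1-0.04$ when $m=1$, and at most $0.04$ when $m=2$. So no category is eliminated on $\mathcal E$.

Under means $\lambda$, Gaussian tails and a union bound give $\Prob_\lambda(\mathcal E)\to1$. On $\mathcal E$, the log-likelihood ratio of the first $p$ rewards of all $18$ arms is
\[
\log\frac{d\Prob_\lambda}{d\Prob_\mu}=\frac p2\|\lambda-\mu\|^2+p\langle\lambda-\mu,\hmu(p)-\lambda\rangle=0.98536L+O(L^{3/4}),
\]
because $\|\lambda-\mu\|^2=0.1744+O(\eta)$. Hence $\Prob_\mu(\mathcal E)\ge e^{-0.99L}>2Te^{-L}$ for large $L$.
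\end{proof}

\subsection{First-order lower bound}

\begin{proof}[Proof of Proposition~\ref{pr:lower}]
Expression~\eqref{eq:lower} equals $2+1+20\cdot\frac45=19$. The allocation $w^1_2=w^2_2=4$, $w^1_1=w^2_1=0$ costs $12$, and we check that it is feasible. Given $\lambda\in\Lambda(\mu)$, set $u=\lambda^1_2+1$ and $v=\lambda^2_2+2$. If category $1$ dominates under $\lambda$, it contains the largest mean, so $\lambda^1_2>0$ and $u>1$. If category $2$ dominates, then $\lambda^2_2\ge\min(0,\lambda^1_2)$, so $v\ge2$ or $v-u\ge1$. In every case $4(u^2+v^2)\ge2$.
\end{proof}

\end{document}
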